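\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ul}{\underline}

\title{A note on learning to price under the Bass model\\ with an experience curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller prices a new product over a fixed horizon in the Markovian Bass model and learns the parameters from sales. The unit cost is a known smooth function of cumulative sales. We show that the minimax regret can be of order $m^{4/5}$ when the market size $m$ is known, and $m^{6/7}$ when it is known only up to a constant factor. It is never larger, even if the price response is an unknown nonincreasing function bounded away from zero. For a known response in a class that contains the exponential, logit and linear ones, and non-binding price limits, we prove a local dichotomy. These orders are attained exactly at limits of markets in which two pricing plans are tied for the optimum. Near every other market the regret is $\mathcal O(m^{2/3})$ and $\mathcal O(m^{4/5})$, respectively.
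\end{abstract}

\section{Introduction}

In the model of \citet{bass}, each sale of a new product changes the demand that follows. When \citet{rl} added price to this model, they also let each sale lower the cost of later units. Diffusion together with such an experience curve became the standard setting for choosing between a high launch price (skimming) and a low one (penetration); see \citet{dj} and \citet{kalish}. This note determines what the choice costs when the Bass parameters must be estimated during the launch.

\citet{zau1} and \citet{ayz} study pricing with learning in the Markovian Bass model without an experience curve. For a known market size $m$ and an exponential price response, \citet{ayz} obtain regret $\tilde{\mathcal O}(m^{2/3})$, and a lower bound of order $m^{2/3}$ under mild restrictions on the policy. The obstacle is that early sales say little about later demand, as \citet{baek} also show for the market size. \citet{zau2} state that a change of parameters gives mean squared error $\mathcal O(1/n)$ after $n$ adoptions, uniformly in $m$, for a general price response. We use their model but not that bound, which cannot hold (see the remark after Lemma~\ref{lem:couple}).

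We show that an experience curve can change the exponent. It can create a \emph{tie}: a market whose deterministic pricing problem has two optimal plans, one cheaper than the other at every level of adoption. The table gives the minimax regret on a small neighborhood of a market. It assumes non-binding price limits and a known smooth price response $x$ for which $(1/x)'$ and $(1/x)''$ are positive and $(1/x)'$ is log-convex.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & $m$ known & $m$ known up to a constant factor\\
\midrule
a tie, or a limit of ties & $\Theta(m^{4/5})$ & $\Theta(m^{6/7})$\\
any other market & $\mathcal O(m^{2/3})$ & $\mathcal O(m^{4/5})$\\
\bottomrule
\end{tabular}
\end{center}

The main results are the first row (Theorem~\ref{thm:tie}) and the absence of any case between the two rows (Theorem~\ref{thm:dich}). We prove that the second row is tight at every such market only for the exponential response. One re-solving policy attains all four bounds without being told which row applies (Theorem~\ref{thm:upper}), and it has the optimal order throughout the transition near a nondegenerate tie (Theorem~\ref{thm:gap}). The first row remains achievable when $x$ is unknown and merely nonincreasing and bounded away from zero (Theorem~\ref{thm:unknown}). With an exponential response and a suitable horizon, ties occur for typical Bass coefficients and a typical experience curve (Proposition~\ref{prop:exist}).

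Ties are known in optimal control as indifference points, after \citet{skiba}. The geometric part of Theorem~\ref{thm:dich} resembles the fact that conjugate points lie in the closure of the singular set of a value function \citep{cs}. There the initial state varies, whereas here only the Bass parameters do. \citet{jlr} study a different combination of extrapolation and irreversibility, in which prices may only fall.

\section{The model}

Let $D_t$ be the number of adoptions by time $t\in[0,T]$, with $D_0=0$. A policy $\pi$ chooses a predictable, possibly randomized, price $r_t$ in a compact interval $[\ul r,\bar r]$. After $j$ adoptions, the next one occurs at rate
\[
\xi(j)\,x(r_t),\qquad \xi(j):=(m-j)\Big(\alpha+\beta\frac jm\Big).
\]
The price response $x$ is nonincreasing, with values in an interval $[\ul u,\bar u]\subset(0,\infty)$.

We write $m=\mu M$, where the integer $M$ is known and tends to infinity, and let $d$ be the number of unknown parameters. If the market size is known, then $d=2$, $\mu=1$ and $\theta=(\alpha,\beta)$. Otherwise $d=3$ and $\theta=(\alpha,\beta,\mu)$. The seller knows a compact set $K\subset(0,\infty)^d$ containing $\theta$, and knows $x$ except in Section~\ref{sec:unknown}.

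The $(j+1)$-st unit costs $c(j/M)$, where $c\in C^1[0,\infty)$ is known. An experience curve is a decreasing $c$, but the theorems do not need monotonicity. The regret $\Reg_M(\pi,\theta)$ is the supremum of expected total profit over policies that know $\theta$ and $x$, minus the expected total profit of $\pi$. The minimax regret is
\[
\mathcal R_M(K):=\inf_\pi\ \sup_{\theta\in K:\ \mu M\in\mathbb N}\Reg_M(\pi,\theta).
\]
Throughout, $M$ is sufficiently large. The positive constants $C$ and $\kappa$ may change from line to line. They depend on the fixed data of the problem, and in local statements on the base point, but never on $M$ or $\pi$.

Put $f_\theta(y):=(\mu-y)(\alpha+\beta y/\mu)$, so that $\xi(j)=Mf_\theta(j/M)$. The coefficient map $\theta\mapsto(\alpha\mu,\beta-\alpha,\beta/\mu)$ is a diffeomorphism of $(0,\infty)^3$ onto $(0,\infty)\times\mathbb R\times(0,\infty)$, since $\mu$ is the unique positive root of $f_\theta$. Let $F=F_\theta$ be the Bass curve, defined by $F'=f_\theta(F)$ and $F(0)=0$. On $[0,\bar uT]$, both $F'$ and $\mu-F$ are bounded away from zero. For a price path, define
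\[
u_t:=x(r_t),\qquad z_t:=\int_0^tu_s\dd s,\qquad y_t:=F(z_t).
\]
Its deterministic profit is
\begin{equation}\label{eq:J}
J_\theta:=\int_0^T r_tu_tF'(z_t)\dd t-\int_0^{y_T}c(y)\dd y .
\end{equation}
Let $v(\theta)$ be the supremum of $J_\theta$ over price paths, and let $\ell_\theta:=v(\theta)-J_\theta$ be the loss.

We construct the adoption process as $D_t=B(z_t)$, where $B$ is the pure birth chain with rates $\xi(j)$. The following is the usual fluid approximation \citep{kurtz}.

\begin{lemma}\label{lem:fluid}
Let $\Gamma:=\sup_{z\le\bar uT}|B(z)/M-F(z)|$. Then $\E\Gamma^{10}\le CM^{-5}$. For every policy,
\[
|\Reg_M(\pi,\theta)-M\,\E\,\ell_\theta|\le C\sqrt M,
\]
where $\ell_\theta$ is evaluated at the realized price path.
\end{lemma}

\begin{proof}
Write $B(z)=N(M\int_0^zf_\theta(B/M))$ with $N$ a unit Poisson process. Gronwall's inequality gives $\Gamma\le CM^{-1}\sup_{a\le CM}|N(a)-a|$, and Doob's inequality gives the moment bound. The expected profit is
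\[
M\,\E\int_0^T\big(r_t-c(D_t/M)\big)f_\theta(D_t/M)u_t\dd t .
\]
Replacing $D_t/M$ by $y_t$ turns this into $M\E J_\theta$, with error at most $CM\E\Gamma\le C\sqrt M$. Since $J_\theta\le v(\theta)$ on every path and deterministic paths are policies, the optimal expected profit is $Mv(\theta)+\mathcal O(\sqrt M)$.
\end{proof}

We call $x$ \emph{regular} if $g:=1/x$ is $C^2$ with $g'>0$ and $g''>0$. In that case we take $[\ul u,\bar u]$ to be the range of $x$ and identify a price path with its \emph{plan} $u:[0,T]\to[\ul u,\bar u]$. Norms and inner products of plans are those of $L^2[0,T]$. The revenue rate $R(u):=u\,x^{-1}(u)$ satisfies
\[
R'(x(r))=\psi(r):=r-g(r)/g'(r),\qquad \psi'=gg''/(g')^2>0 .
\]
Thus $R''<0$, and regularity is the usual condition of decreasing marginal revenue.

\begin{lemma}\label{lem:calc}
Let $x$ be regular.
\begin{itemize}
\item[(a)] For plans $u$ and $u+h$, we have $J_\theta(u+h)=J_\theta(u)+\langle\nabla J_\theta(u),h\rangle+\mathcal O(\|h\|^2)$, where
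\[
\nabla J_\theta(u)_t=F'(z_t)R'(u_t)+P_t,\qquad
P_t:=\int_t^TR(u_s)F''(z_s)\dd s-c(y_T)F'(z_T).
\]
Both $F'(z_t)$ and $P_t$ are Lipschitz in $(\theta,u)$, uniformly in $t$.
\item[(b)] A maximizer of $J_\theta$ exists, also among plans with a prescribed initial segment. If $\theta_n\to\theta$ and $\ell_{\theta_n}(u^n)\to0$, then a subsequence of $u^n$ converges in $L^2$ to an optimal plan for $\theta$. Optimal plans are continuous, and the convergence is uniform if each $u^n$ is optimal for $\theta_n$.
\item[(c)] If an optimal plan is \emph{interior}, meaning that its values lie in $(\ul u,\bar u)$, then its gradient vanishes. Moreover, for some constant $H>0$,
\begin{equation}\label{eq:H}
g'(r_t)=f_\theta(y_t)/H\quad(0\le t\le T),\qquad \psi(r_T)=c(y_T).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Taylor's formula in \eqref{eq:J} and Fubini's theorem, since $h$ changes $z_t$ by at most $\sqrt T\|h\|$.

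For (b), pass to a subsequence with weak limit $u$. Then $z^n\to z$ uniformly. The inequality $R(u^n_t)\le R(u_t)+R'(u_t)(u^n_t-u_t)-\kappa(u^n_t-u_t)^2$ gives
\[
J_{\theta_n}(u^n)\le J_\theta(u)-\kappa\|u^n-u\|^2+o(1).
\]
This proves existence and, since $v$ is continuous, convergence in $L^2$. By (a), an optimal $u_t$ maximizes $a\mapsto F'(z_t)R(a)+P_ta$ for almost every $t$. That maximizer is a Lipschitz function of $(F'(z_t),P_t)$. This gives a continuous version, which we always use, and the uniform convergence.

In (c), the same condition gives $F'(z_t)R'(u_t)+P_t=0$, so $u$ is $C^1$. Differentiation shows that $H:=F'(z_t)R(u_t)+P_tu_t$ is constant. It equals $f_\theta(y_t)(R(u_t)-u_tR'(u_t))=f_\theta(y_t)/g'(r_t)$. The gradient at $t=T$ gives the last identity.
\end{proof}

Part (c) is the classical constancy of the Hamiltonian; see \citet{brs} for its use under constant cost. We call $\theta$ \emph{slack} if all its optimal plans are interior. By (b), the slack parameters form an open set. We call $\theta$ a \emph{tie} if it has more than one optimal plan. Finally, the \emph{gap} $\gamma(\theta)$ is the largest $\gamma\in[0,1]$ such that, for an optimal plan $u^*$,
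\begin{equation}\label{eq:gap}
\ell_\theta(u)\ge\gamma\|u-u^*\|^2\qquad\text{for all plans }u.
\end{equation}
A tie has gap zero.

\section{Estimation}

Fix $t\in[M^{-1/3},T]$. Let $I_1,I_2,I_3$ be the intervals of length $t/12$ that start at $t/2$, $2t/3$ and $5t/6$, and let $N_i$ be the number of adoptions in $I_i$. Let $\hat\theta_t$ minimize over $\vartheta\in K$ the Euclidean norm of the residuals
\[
\rho_i(\vartheta):=\frac{N_i/M-\int_{I_i}f_\vartheta(D_s/M)u_s\dd s}{\int_{I_i}u_s\dd s},\qquad i=1,2,3.
\]
Here and below, optimizers are selected measurably. This estimator uses $x$ only at the prices posted during $[t/2,t]$.

\begin{lemma}\label{lem:est}
Under any policy, $\E|\hat\theta_t-\theta|^2\le C/(Mt^{2d-1})$.
\end{lemma}

\begin{proof}
The numerator of $\rho_i(\theta)$ is a martingale increment with second moment at most $Ct/M$, and the denominator is at least $\ul ut/12$. Hence $\E|\rho(\theta)|^2\le C/(Mt)$.

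Let $q:=f_{\hat\theta_t}-f_\theta$. The difference $\rho_i(\theta)-\rho_i(\hat\theta_t)$ is a weighted average of $q(D_s/M)$ over $I_i$. So $|q(a_i)|\le2|\rho(\theta)|$ at some point $a_i$ between the least and greatest values of $D_s/M$ on $I_i$.

By Lemma~\ref{lem:fluid}, the event $\Gamma\le M^{-2/5}$ fails with probability at most $C/M$. On this event, $a_{i+1}-a_i\ge\kappa t$ and $\mu-a_i\ge\kappa$. If $d=3$, Lagrange interpolation bounds the coefficients of the quadratic $q$ by $C|\rho(\theta)|/t^2$. If $d=2$, then $q(y)/(1-y)$ is affine, and the bound is $C|\rho(\theta)|/t$. On $K$, the parameter is a bounded Lipschitz function of the coefficients, and the result follows.
\end{proof}

\section{Pricing}

Let $t_k:=\min\{2^kM^{-1/3},T\}$. The \emph{re-solving policy} posts any fixed price until $t_0$. At each time $t_k<T$, it computes $\hat\theta_k:=\hat\theta_{t_k}$ and a plan $\hat u^k$ that maximizes $J_{\hat\theta_k}$ among the plans that agree with its own past on $[0,t_k]$. It follows $\hat u^k$ until $t_{k+1}$.

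\begin{theorem}\label{thm:upper}
Let $x$ be regular. For every $\theta\in K$ with $\mu M\in\mathbb N$, the re-solving policy satisfies
\[
\Reg_M(\pi,\theta)\le CM\min\Big\{M^{-1/(2d+1)},\ \big(M\gamma(\theta)^2\big)^{-1/(2d-1)}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $u$ be the realized plan. Let $w^k$ maximize the true profit $J_\theta$ among the plans that agree with $u$ on $[0,t_k]$. Then $L_k:=\ell_\theta(w^k)$ is the loss that can no longer be recovered at time $t_k$. We have $L_0\le Ct_0$, and $L_k=\ell_\theta(u)$ once $t_k=T$. Put
\[
\varepsilon_k:=|\hat\theta_k-\theta|,\qquad b_k:=\|\hat u^k-w^k\|+\varepsilon_k\le C.
\]

We bound $L_{k+1}-L_k$ in two ways. By Lemma~\ref{lem:calc}(a), the functional $J_\theta-J_{\hat\theta_k}$ is $C\varepsilon_k$-Lipschitz. Also $J_{\hat\theta_k}(w^k)\le J_{\hat\theta_k}(\hat u^k)$, and $\hat u^k$ agrees with $u$ until $t_{k+1}$. Therefore
\begin{equation}\label{eq:inc1}
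L_{k+1}-L_k\le J_\theta(w^k)-J_\theta(\hat u^k)\le C\varepsilon_kb_k .
\end{equation}

Next, let $h:=(\hat u^k-w^k)\mathbf 1_{[t_k,t_{k+1}]}$. Both $w^k+h$ and $\hat u^k-h$ are plans that agree with $u$ until $t_k$. Optimality gives $\langle\nabla J_\theta(w^k),h\rangle\le0\le\langle\nabla J_{\hat\theta_k}(\hat u^k),h\rangle$. By Lemma~\ref{lem:calc}(a) and $R''\le-\kappa$,
\[
0\le-\langle\nabla J_\theta(w^k),h\rangle\le\langle\nabla J_{\hat\theta_k}(\hat u^k)-\nabla J_\theta(w^k),h\rangle\le-\kappa\|h\|^2+Cb_k\sqrt{t_k}\,\|h\| .
\]
Hence both $\|h\|^2$ and $-\langle\nabla J_\theta(w^k),h\rangle$ are at most $Ct_kb_k^2$. Since $w^k+h$ agrees with $u$ until $t_{k+1}$,
\begin{equation}\label{eq:inc2}
L_{k+1}-L_k\le J_\theta(w^k)-J_\theta(w^k+h)\le Ct_kb_k^2 .
\end{equation}

These two bounds and Lemma~\ref{lem:est} give
\[
\E(L_{k+1}-L_k)\le C\min\{t_k,(Mt_k^{2d-1})^{-1/2}\}.
\]
The right-hand side decays geometrically on both sides of $t_k=M^{-1/(2d+1)}$. Thus $\E\ell_\theta(u)\le CM^{-1/(2d+1)}$.

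For the second bound we may assume $\gamma:=\gamma(\theta)\ge M^{-1/(2d+1)}$. Put $s:=(M\gamma^2)^{-1/(2d-1)}$. Then $t_0\le s\le\gamma$ and $\E\varepsilon_k^2\le C\gamma^2(s/t_k)^{2d-1}$. Applying \eqref{eq:gap} to $w^k$ and $\hat u^k$, and using \eqref{eq:inc1}, we get $\gamma\|\hat u^k-w^k\|^2\le4L_k+C\varepsilon_kb_k$. It follows that
\[
b_k^2\le C\big(L_k/\gamma+\varepsilon_k^2/\gamma^2\big).
\]
Write $\lambda_k:=\E L_k$ and consider three ranges.
\begin{itemize}
\item The steps with $t_k\le s$ contribute at most $Cs$, by \eqref{eq:inc2} and $b_k\le C$.
\item If $s<t_k\le\gamma$, then \eqref{eq:inc2} gives $\lambda_{k+1}\le(1+Ct_k/\gamma)\lambda_k+Cs(s/t_k)^{2d-2}$. The ratios $t_k/\gamma$ in this range sum to at most $2$, so $\lambda_{k+1}\le Cs$ throughout it.
\item If $t_k>\gamma$, put $\sigma_k^2:=\E\varepsilon_k^2/\gamma\le Cs(\gamma/t_k)^{2d-1}$. By \eqref{eq:inc1} and the Cauchy--Schwarz inequality, $\lambda_{k+1}\le\lambda_k+C\sigma_k\sqrt{\lambda_k}+C\sigma_k^2$. So $\sqrt{\lambda_{k+1}}\le\sqrt{\lambda_k}+C\sigma_k$, and these $\sigma_k$ sum to at most $C\sqrt s$.
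\end{itemize}
Hence $\E\ell_\theta(u)\le Cs$. Both bounds exceed the order $M^{-1/2}$, so Lemma~\ref{lem:fluid} completes the proof.
\end{proof}

\section{Ties}

At a tie, the two plans call for different launch prices. Perturb the market by $\Delta$, so that one plan becomes better by an amount of order $M\Delta$. Finding out which one takes time $s\asymp(M\Delta^2)^{-1/(2d-1)}$, and hedging for that long costs order $Ms$. The two losses balance at $s\asymp\Delta=M^{-1/(2d+1)}$. We now prove this.

Fix $\theta_0$ in the interior of $K$ and write $f:=f_{\theta_0}$. For small $|\Delta|$, define $\theta_\Delta$ by
\[
f_{\theta_\Delta}=(1+\Delta\varphi)f,\qquad
\varphi(y):=\begin{cases}y(1-y)/f(y),&d=2,\\ y^2/f(y),&d=3.\end{cases}
\]
This is a smooth curve of Bass parameters, and $\varphi(y)=\mathcal O(y^{d-1})$ near zero. Also $\varphi>0$ and $\varphi'>0$ on $(0,\mu)$, because the same holds for $y/(\alpha+\beta y/\mu)$ and $y/(\mu-y)$. Let $[\theta]$ denote $\theta$ with $\mu$ replaced by $\lfloor\mu M\rfloor/M$. This rounding changes $f_\theta$ and $\ell_\theta$ by $\mathcal O(1/M)$.

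\begin{lemma}\label{lem:couple}
There are $\epsilon,\Delta_0\in(0,1)$ with the following property. Let $M^{-1/(2d+1)}\le\Delta\le\Delta_0$, let $|\Delta'|,|\Delta''|\le\Delta$, and put
\[
s(\Delta):=\epsilon(M\Delta^2)^{-1/(2d-1)}.
\]
Under any policy, the laws of the history up to time $s(\Delta)$ under $[\theta_{\Delta'}]$ and $[\theta_{\Delta''}]$ are within total variation distance $1/2$.
\end{lemma}

\begin{proof}
Write $s=s(\Delta)$, so that $\epsilon M^{-1/3}\le s\le M^{-1/(2d+1)}$. Let $n:=\lceil AMs\rceil$. Since $\E B(\bar us)\le CMs$, we can fix $A$, independently of $\epsilon$, so that $\mathbb P\{B(\bar us)\ge n\}\le1/4$.

The holding times of $B$ are independent and exponential. Two exponential laws with rate ratio $a\ge1/2$ have Kullback--Leibler divergence $a-1-\ln a\le(a-1)^2$. The divergence for the first $n$ holding times is therefore at most
\[
C\sum_{j<n}\big(\Delta(j/M)^{d-1}+1/M\big)^2\le C\big(\epsilon^{2d-1}+1/M\big)\le1/8
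\]
when $\epsilon$ is small. By Pinsker's inequality, these holding times can be coupled to agree with probability at least $3/4$. Use the same randomization for the policy in both markets. If the holding times agree and $B(\bar us)<n$, the histories agree until time $s$.
\end{proof}

In particular, for $d=2$ and fixed $\Delta$, two fixed values of $\beta$ cannot be told apart reliably after order $m^{2/3}$ adoptions. So no estimator, in any parametrization, has mean squared error $\mathcal O(1/n)$ uniformly in $m$ and $t$. This agrees with \citet{ayz}.

The next lemma rules out cheap hedging.

\begin{lemma}\label{lem:launch}
Let $x$ be regular. Suppose that $\theta_n\to\theta$ and $u^n\to u$ in $L^2$, where $u$ is an interior optimal plan for $\theta$. If $s_n\to0$ and $\ell_{\theta_n}(u^n)=o(s_n)$, then $z^n_{s_n}/s_n\to u_0$.
\end{lemma}

\begin{proof}
Replace $u^n$ on $[0,s_n]$ by the constant $u_0$. The revenue earned on this interval changes by
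\[
f_\theta(0)\int_0^{s_n}\big(R(u_0)-R(u^n_t)\big)\dd t+o(s_n).
\]
After time $s_n$, the path $z^n$ is shifted by $\zeta_n:=\int_0^{s_n}(u_0-u^n_t)\dd t=\mathcal O(s_n)$. The rest of \eqref{eq:J} therefore changes by $P^n_{s_n}\zeta_n+\mathcal O(s_n^2)$, where $P^n$ is the function in Lemma~\ref{lem:calc}(a) for $(\theta_n,u^n)$. By that lemma, $P^n_{s_n}\to P_0=-f_\theta(0)R'(u_0)$. The total gain is
\[
f_\theta(0)\int_0^{s_n}\big[R(u_0)+R'(u_0)(u^n_t-u_0)-R(u^n_t)\big]\dd t+o(s_n)\ge\kappa s_n\Big(\frac{z^n_{s_n}}{s_n}-u_0\Big)^2+o(s_n),
\]
by strong concavity and Jensen's inequality. The gain cannot exceed $\ell_{\theta_n}(u^n)=o(s_n)$.
\end{proof}

\begin{theorem}\label{thm:tie}
Let $x$ be regular, and suppose that the interior of $K$ contains a slack tie $\theta_0$. Then
\[
\mathcal R_M(K)=\Theta\big(M^{2d/(2d+1)}\big).
\]
More precisely, there is $\Delta_1>0$ such that, for every policy and every $\Delta\in[M^{-1/(2d+1)},\Delta_1]$,
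\begin{equation}\label{eq:pair}
\max\big\{\Reg_M(\pi,[\theta_\Delta]),\ \Reg_M(\pi,[\theta_{-\Delta}])\big\}\ge\kappa M(M\Delta^2)^{-1/(2d-1)} .
\end{equation}
\end{theorem}

\begin{proof}
We first order the optimal plans of $\theta_0$. By \eqref{eq:H}, the constant $H$ determines the price $r(y)$ at adoption level $y$. It thus determines the time $\int_0^yg(r)/f$ at which that level is reached, and hence the plan. A larger $H$ gives a strictly lower price at each common level. It therefore gives a larger $u_0$, and a larger $y_t$ for every $t>0$. By Lemma~\ref{lem:calc}(b), there are optimal plans $u^+$ and $u^-$ with the largest and smallest $H$. Since $\theta_0$ is a tie, $u^+_0>u^-_0$.

We next show that the perturbation breaks the tie at first order. Uniformly over plans,
\begin{equation}\label{eq:W}
J_{\theta_\Delta}(u)=J_{\theta_0}(u)+\Delta W(u)+\mathcal O(\Delta^2),
\end{equation}
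where $W$ is continuous in $L^2$. To compute $W$ at an optimal $u$, consider $u^\Delta_t:=u_t/(1+\Delta\varphi(y_t))$. For small $\Delta$ this is a plan, and under $\theta_\Delta$ it produces the same path $y_t$. Its prices satisfy $g(r^\Delta_t)=g(r_t)(1+\Delta\varphi(y_t))$. Since $\dot y_t=f(y_t)/g(r_t)$, equation \eqref{eq:H} gives
\[
\frac{\mathrm d}{\mathrm d\Delta}J_{\theta_\Delta}(u^\Delta)\Big|_{\Delta=0}
=\int_0^T\frac{g(r_t)}{g'(r_t)}\varphi(y_t)\dot y_t\dd t=H\int_0^T\varphi(y_t)\dd t .
\]
The left-hand side equals $W(u)$, because $\nabla J_{\theta_0}(u)=0$. The right-hand side is strictly increasing in $H$ over the optimal plans. Among them, $u^+$ is therefore the unique maximizer of $W$, and $u^-$ is the unique minimizer.

Let $a:=(u_0^++u_0^-)/2$. We claim that there are $\kappa_1>0$ and $\Delta_1\in(0,\Delta_0]$ such that, for $0<s\le\Delta\le\Delta_1$ and every plan $u$,
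\begin{equation}\label{eq:commit}
z_s\le as\ \Longrightarrow\ \ell_{\theta_\Delta}(u)\ge\kappa_1s,\qquad\quad
z_s\ge as\ \Longrightarrow\ \ell_{\theta_{-\Delta}}(u)\ge\kappa_1s .
\end{equation}
If the first implication fails for all such constants, there are $s_n\le\Delta_n\to0$ and plans $u^n$ with $z^n_{s_n}\le as_n$ and $\ell_{\theta_{\Delta_n}}(u^n)=o(s_n)$. Along a subsequence, $u^n$ converges to an optimal plan $u$ for $\theta_0$. Comparing $u^n$ with $u^+$ in \eqref{eq:W} gives
\[
\Delta_n\big(W(u^n)-W(u^+)\big)\ge\ell_{\theta_0}(u^n)-o(\Delta_n)\ge-o(\Delta_n).
\]
Thus $W(u)\ge W(u^+)$, so $u=u^+$. Lemma~\ref{lem:launch} now gives $z^n_{s_n}/s_n\to u_0^+>a$, a contradiction. The second implication is proved in the same way with $u^-$.

We conclude with Le Cam's two-point argument. Take $s=s(\Delta)\le\Delta$. By Lemma~\ref{lem:couple},
\[
\mathbb P_{[\theta_\Delta]}\{z_s\le as\}+\mathbb P_{[\theta_{-\Delta}]}\{z_s>as\}\ge1/2 .
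\]
By \eqref{eq:commit} and Lemma~\ref{lem:fluid}, one of the two regrets is at least $\kappa_1Ms/4-C\sqrt M$. Since $s\ge\epsilon M^{-1/3}$, this proves \eqref{eq:pair}. The choice $\Delta=M^{-1/(2d+1)}$ and Theorem~\ref{thm:upper} give the order of $\mathcal R_M(K)$.
\end{proof}

\section{The dichotomy}

The gap also vanishes when the optimal plan is unique but the maximum is flat, and one might expect intermediate exponents there. We show that, when $g'$ is log-convex, such a market has ties arbitrarily close to it.

We first reduce the problem to the choice of final sales. Let $x$ be regular, and let $u^\circ$ be an interior optimal plan for $\theta_0$, with $y_T=X_0$. For $(\theta,X)$ near $(\theta_0,X_0)$, define $H$ and a price curve $r(y)$ by
\begin{equation}\label{eq:target}
g'(r(y))=\frac{f_\theta(y)}H,\qquad \int_0^X\frac{g(r(y))}{f_\theta(y)}\dd y=T .
\end{equation}
The derivative of this integral in $H$ is $-S/H^2$, where
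\[
S:=\int_0^X\frac{g'(r(y))}{g''(r(y))}\dd y>0 .
\]
So \eqref{eq:target} has a $C^1$ solution $H(\theta,X)$ near the constant of $u^\circ$. Let $u^{\theta,X}$ be the resulting plan. It is interior, is Lipschitz in $t$ and in $X$, and equals $u^\circ$ at $(\theta_0,X_0)$. Put
\[
\Pi_\theta(X):=J_\theta(u^{\theta,X})=\int_0^X\big(r(y)-c(y)\big)\dd y .
\]

\begin{lemma}\label{lem:local}
With $\nu:=g(r(X))/g'(r(X))$,
\begin{equation}\label{eq:curv}
\Pi_\theta''(X)=\nu\Big(\frac{f_\theta'(X)}{f_\theta(X)}-\frac\nu S\Big)-c'(X),
\end{equation}
and $\Pi_{\theta_0}''(X_0)\le0$. Call $u^\circ$ \emph{nondegenerate} if this inequality is strict. In that case there is an $L^2$-ball $\mathcal B$ around $u^\circ$ such that every $\theta$ near $\theta_0$ has a plan $u^\theta$ with
\[
J_\theta(u^\theta)-J_\theta(w)\ge\kappa\|w-u^\theta\|^2\qquad\text{for all plans }w\in\mathcal B .
\]
\end{lemma}

\begin{proof}
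Differentiating \eqref{eq:target} in $X$ gives $\partial_X\ln H=\nu/S$ and $\partial_Xr(y)=-(g'/g'')(r(y))\,\nu/S$. Hence
\[
\Pi_\theta'(X)=r(X)-\nu-c(X)=\psi(r(X))-c(X).
\]
The total derivative of the final price $r(X)$ is $(g'/g'')(r(X))\,\big(f_\theta'(X)/f_\theta(X)-\nu/S\big)$. Since $\psi'g'/g''=g/g'$, we obtain \eqref{eq:curv}. As $X_0$ maximizes $\Pi_{\theta_0}$, we have $\Pi_{\theta_0}''(X_0)\le0$.

Let $w$ be a plan whose final sales $X$ under $\theta$ are near $X_0$, and let $p(y)$ be its price at level $y$. Both $p$ and $r$ satisfy the time constraint in \eqref{eq:target}. By strong convexity of $g$,
\[
0=\int_0^X\frac{g(p)-g(r)}{f_\theta}\dd y\ge\frac1H\int_0^X(p-r)\dd y+\kappa\int_0^X(p-r)^2\dd y .
\]
Thus $\Pi_\theta(X)-J_\theta(w)\ge\kappa\int_0^X(p-r)^2$. The times at which $w$ and $u^{\theta,X}$ reach any given level differ by at most $C(\int_0^X(p-r)^2)^{1/2}$, and $u^{\theta,X}$ is Lipschitz in $t$. Therefore
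\[
\Pi_\theta(X)-J_\theta(w)\ge\kappa\|w-u^{\theta,X}\|^2 .
\]
In the nondegenerate case, $\Pi_\theta$ is uniformly strongly concave near $X_0$, with an interior maximizer $X_\theta$. Put $u^\theta:=u^{\theta,X_\theta}$. Then
\[
\Pi_\theta(X_\theta)-\Pi_\theta(X)\ge\kappa(X-X_\theta)^2\ge\kappa\|u^{\theta,X}-u^\theta\|^2 .
\]
Adding the last two displays proves the lemma.
\end{proof}

\begin{theorem}\label{thm:dich}
Let $x$ be regular with $g'$ log-convex, and let $\theta_0$ be slack. Then $\gamma(\theta_0)=0$ if and only if $\theta_0$ lies in the closure of the set of ties. For every sufficiently small closed ball $K$ of positive radius centered at $\theta_0$,
\[
\mathcal R_M(K)=\begin{cases}\Theta\big(M^{2d/(2d+1)}\big),&\text{if }\gamma(\theta_0)=0,\\[3pt]
\mathcal O\big(M^{(2d-2)/(2d-1)}\big),&\text{if }\gamma(\theta_0)>0.\end{cases}
\]
If $x(r)=e^{-r}$, the second bound is also tight.
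\end{theorem}

The hypothesis on $x$ holds for $e^{-r}$, for $1/(1+e^r)$, and for $1-r$ with $\bar r<1$.

\begin{proof}
Suppose first that $\theta_0$ has a unique optimal plan and that this plan is nondegenerate. By Lemma~\ref{lem:calc}(b), $\ell_\theta\ge\kappa$ outside $\mathcal B$ for all $\theta$ near $\theta_0$. Lemma~\ref{lem:local} then shows that $u^\theta$ is optimal, and that $\gamma$ is bounded away from zero near $\theta_0$.

If $\gamma(\theta_0)>0$, the optimal plan is unique. It is nondegenerate by \eqref{eq:gap}, since $|X-X_0|\le C\|u^{\theta_0,X}-u^\circ\|$. So there are no ties near $\theta_0$, and Theorem~\ref{thm:upper} gives the second bound.

Conversely, suppose that some neighborhood of $\theta_0$ contains no tie. We may assume that all its points are slack. We show that the optimal plan of $\theta_0$ is nondegenerate, by finding a nearby market with the same optimal final sales and a strictly larger value of \eqref{eq:curv}.

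For small $\omega$ and $\Delta$, the function $e^\omega(1+\Delta\varphi)f$ belongs to a Bass market in this neighborhood. Let $X(\omega,\Delta)$ be its optimal final sales. This function is continuous, by uniqueness and Lemma~\ref{lem:calc}(b). By \eqref{eq:H}, the optimal price curve satisfies
\begin{equation}\label{eq:shape}
\psi(r(X))=c(X),\qquad g'(r(y))=g'(r(X))\,\frac{f(y)}{f(X)}\cdot\frac{1+\Delta\varphi(y)}{1+\Delta\varphi(X)} .
\end{equation}
For $\Delta=0$, the value $X$ therefore determines the price curve, and the time constraint then determines $\omega$. So $\omega\mapsto X(\omega,0)$ is injective, and hence strictly monotone. Fix a small $\omega_0>0$. Then $X_0$ lies strictly between $X(-\omega_0,\Delta)$ and $X(\omega_0,\Delta)$ for $\Delta=0$, and so also for some small $\Delta>0$. For this $\Delta$, choose $\omega$ with $X(\omega,\Delta)=X_0$.

Compare \eqref{eq:curv} at $X_0$ in this market and in $\theta_0$. By \eqref{eq:shape}, the final price is the same, and so is $\nu$. Since $\varphi$ increases, no earlier price is higher in the new market. Log-convexity of $g'$ means that $g'/g''$ is nonincreasing, so $S$ is at least as large. The logarithmic derivative of the adoption rate is larger by $\Delta\varphi'(X_0)/(1+\Delta\varphi(X_0))>0$. Thus \eqref{eq:curv} is strictly larger in the new market. There it is at most zero, by Lemma~\ref{lem:local}. It follows that $\Pi''_{\theta_0}(X_0)<0$, and so $\gamma(\theta_0)>0$.

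This proves the equivalence. If $\gamma(\theta_0)=0$, the interior of $K$ therefore contains a slack tie, and Theorem~\ref{thm:tie} applies.

Finally, let $x(r)=e^{-r}$ and $\gamma(\theta_0)>0$. By \eqref{eq:H}, an interior optimal plan sells at the constant rate $H=X/T$. Hence
\[
u_0=\frac X{Tf_\theta(0)},\qquad \ln\frac{Tf_\theta(X)}X=1+c(X).
\]
Fix a small $\Delta>0$. Passing from $\theta_0$ to $\theta_\Delta$ preserves $f(0)$ and changes $f(X_0)$. So no optimal plan of $\theta_\Delta$ starts at $u^\circ_0$. By compactness, they all start at distance at least $2\eta$ from it, for some $\eta>0$. Lemmas~\ref{lem:calc}(b) and~\ref{lem:launch} show that, for small $s$,
\[
|z_s/s-u_0^\circ|\ge\eta\ \Longrightarrow\ \ell_{\theta_0}\ge\kappa s,\qquad\quad
|z_s/s-u_0^\circ|<\eta\ \Longrightarrow\ \ell_{\theta_\Delta}\ge\kappa s .
\]
The two-point argument with $s=s(\Delta)\asymp M^{-1/(2d-1)}$ gives the matching lower bound.
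\end{proof}

Near a nondegenerate tie, Theorem~\ref{thm:upper} has the right dependence on the gap.

\begin{theorem}\label{thm:gap}
Let $x$ be regular. Suppose that a slack $\theta_0$ in the interior of $K$ has exactly two optimal plans, both nondegenerate. Then there is $\gamma_0>0$ such that, uniformly for $M^{-1/(2d+1)}\le\gamma\le\gamma_0$,
\[
\mathcal R_M\big(\{\theta\in K:\gamma(\theta)\ge\gamma\}\big)=\Theta\big(M(M\gamma^2)^{-1/(2d-1)}\big).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take balls $\mathcal B^\pm$ around $u^\pm$ as in Lemma~\ref{lem:local}, small enough that $\sup_{\mathcal B^-}W<\inf_{\mathcal B^+}W$. Let $\theta=[\theta_\Delta]$ with $\Delta\ge M^{-1/(2d+1)}$ small. Since $1/M\le\Delta^2$, the expansion \eqref{eq:W} also holds for $J_\theta$.

Outside the two balls, $\ell_\theta\ge\kappa$ by Lemma~\ref{lem:calc}(b). On $\mathcal B^-$, comparison with $u^+$ in \eqref{eq:W} gives $\ell_\theta\ge\kappa\Delta$. So the optimum lies in $\mathcal B^+$, where Lemma~\ref{lem:local} applies. Together these give $\gamma([\theta_\Delta])\ge\kappa_2\Delta$ for a constant $\kappa_2\in(0,1]$. The same holds for $[\theta_{-\Delta}]$. Now apply \eqref{eq:pair} with $\Delta=\gamma/\kappa_2$.
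\end{proof}

For the exponential response there is an explicit test for ties.

\begin{proposition}\label{prop:exist}
Let $x(r)=e^{-r}$ and fix $\theta$. Suppose that, for some $X\in(0,\mu)$,
\begin{equation}\label{eq:test}
-c'(X)>\frac1{\mu-X}+\frac{\alpha}{X(\alpha+\beta X/\mu)} .
\end{equation}
Then there is a horizon $T$ such that $\theta$ is a slack tie for every sufficiently wide price interval. If $c$ is affine, this tie has exactly two optimal plans, both nondegenerate. If instead the reverse strict inequality holds for all $X$, then for every $T$ and every sufficiently wide price interval, $\theta$ is slack and $\gamma(\theta)>0$.
\end{proposition}

\begin{proof}
We have $r_t=\ln(f_\theta(y_t)/\dot y_t)$. By Jensen's inequality, a plan with final sales $X$ earns at most
\[
\Lambda(X)+X\ln T,\qquad\Lambda(X):=\int_0^X(\ln f_\theta-c)\dd y-X\ln X,
\]
with equality exactly when $\dot y$ is constant. The function $\Lambda$ is continuous on $[0,\mu]$, and $\Lambda'$ tends to $+\infty$ at $0$ and to $-\infty$ at $\mu$. The maximizers of $\Lambda(X)+X\ln T$ thus form a compact subset of $(0,\mu)$. For a wide price interval, they correspond exactly to the optimal plans, these plans are interior, and $\Pi_\theta''=\Lambda''$ at each of them.

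Now $\Lambda''$ is the left-hand side of \eqref{eq:test} minus the right-hand side. If it is negative everywhere, the optimum is unique and nondegenerate, so $\gamma(\theta)>0$ as in the proof of Theorem~\ref{thm:dich}. If it is positive somewhere, $\Lambda$ differs from its concave envelope. Some line then lies above $\Lambda$ and touches it at two points. Choose $-\ln T$ to be its slope.

The right-hand side of \eqref{eq:test} is strictly convex and tends to infinity at both ends. For affine $c$, it follows that $\Lambda''$ is negative, then positive, then negative, with exactly two zeros. Each maximizer lies inside one of the two negative stretches, and each stretch contains at most one.
\end{proof}

For example, take $\mu=1$ and the average empirical coefficients $\alpha=0.03$ and $\beta=0.38$ of \citet{sfl}. Let $c(y)=(y+0.01)^{-1/3}$, so that cost falls by about $21\%$ each time experience doubles. At $X=0.16$, the two sides of \eqref{eq:test} are about $3.54$ and $3.26$. At some horizon, the minimax regret near this market is therefore of order $m^{4/5}$ if $m$ is known, and $m^{6/7}$ if it is not. The optimal prices $1+c(X)+\ln(f(y)/f(X))$ are all positive, since $c>0.99$ on $[0,1]$ and $f(y)/f(X)>1/4$ for $y\le X$.

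\section{Unknown price response}\label{sec:unknown}

We now drop regularity and let $x$ be unknown. The seller knows only that $x$ is nonincreasing, that $x\ge\ul u>0$, and that $x(\ul r)=\bar u$. The last condition is a normalization, since a constant factor in $x$ can be moved into $\alpha$ and $\beta$. As in \citet{bz}, we test a grid of prices and then commit.

\begin{theorem}\label{thm:unknown}
There is a policy whose regret is at most $CM^{2d/(2d+1)}$ for every $\theta\in K$ with $\mu M\in\mathbb N$ and every such $x$. If one of these responses is regular and has a slack tie in the interior of $K$, the minimax regret over $(\theta,x)$ is $\Theta(M^{2d/(2d+1)})$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:tie}. For the upper bound, let $n:=\lceil M^{1/5}\rceil$ and let $\ul r=p_0<\dots<p_n=\bar r$ be equally spaced. Post each $p_i$ for time $h:=M^{-1/5}/(2n+2)$, and let $N_i$ be its sales. Then post $\ul r$ until $\tau:=M^{-1/(2d+1)}$. The response is known during $[\tau/2,\tau]$, so Lemma~\ref{lem:est} gives $\E|\hat\theta_\tau-\theta|\le C\tau$.

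Write $N_i/(Mh)=x(p_i)f_\theta(0)+e_i$. The error $e_i$ is the sum of a drift of size at most $CD_{(n+1)h}/M$ and a martingale term with second moment at most $C/(Mh)$. Hence
\[
\E\max_i|e_i|\le CM^{-1/5}+C\sqrt{n/(Mh)}\le CM^{-1/5}.
\]
Let $\hat x_i$ be the projection of $\bar uN_i/N_0$ onto $[\ul u,\bar u]$, or $\bar u$ if $N_0=0$. Since $f_\theta(0)\ge\kappa$, we have $\delta:=\max_i|\hat x_i-x(p_i)|\le C\max_i|e_i|$.

Extend \eqref{eq:J} to pairs $(u,w)$ by replacing $r_tu_t$ with a bounded function $w_t$. Integration by parts shows that this functional is Lipschitz in $\theta$ and in the supremum norms of the primitives of $u$ and $w$. A time-dependent probability vector $q_t$ on the grid defines the pair
\[
(u_t,w_t)=\sum_iq_{t,i}\,\big(x(p_i),\ p_ix(p_i)\big).
\]
Because $x$ is monotone, any price can be replaced by a mixture of its two grid neighbors that has the same $u$ and changes $w$ by at most $C/n$. So some mixed plan has loss at most $C/n$.

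At time $\tau$, choose a mixed plan on $[0,T]$ that is within $1/M$ of optimal for $(\hat\theta_\tau,\hat x)$. Its true loss is at most $C(1/n+\delta+|\hat\theta_\tau-\theta|)$. Implement it on $[\tau,T]$ by cutting time into slots of length at most $1/M$ and sharing each slot among the grid prices according to the integral of $q_t$ over the slot. This changes the two primitives by at most $C(\tau+1/M)$. Since $M^{-1/5}\le\tau$, the expected loss is at most $C\tau$, and Lemma~\ref{lem:fluid} completes the proof.
\end{proof}

Near a slack tie, then, knowing the entire price response does not improve the order of the regret, while knowing the market size improves it from $m^{6/7}$ to $m^{4/5}$. We have not determined whether the dichotomy of Theorem~\ref{thm:dich} survives binding price limits, discounting, or a regular response whose $g'$ is not log-convex.

\end{document}
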